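# Lindbladian Learning under Context-Dependent SPAM Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols that learn a Lindbladian despite state preparation and measurement (SPAM) error cancel that error by comparing experiments, and so need it to be the same in each of them. We ask what can be learned when the error is bounded but may depend on the circuit. With a finite, nonzero number of ancillas, a Lindbladian with nonzero dissipator is identifiable if and only if it is non-unital. For sparse non-unital Lindbladians, we give an efficient ansatz-free algorithm that uses one ancilla and estimates each coefficient at nearly optimal cost. We then determine, up to constant factors, the best worst-case accuracy for a Hamiltonian coefficient given $m$ ancillas. If the term is a product of $k$, and no fewer, Paulis from the dissipator support, this accuracy is $m^{-1/2}$ for $k\le2$, $(\log m)/m$ for $k=3$, $\sqrt{\log m\log\log m}/m$ for $k=4$, $(\log\log m)/m$ for $k=5$, and so on through an infinite hierarchy of iterated logarithms.

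# Chapter 1. Introduction

Calibrating a quantum device requires an accurate model of its dynamics. For closed systems, Hamiltonian learning provides one at the Heisenberg limit, even when the interaction structure is unknown [1, 2]. Ansatz-free algorithms have since been developed for Lindbladians [3, 4, 5, 6]. With ideal preparations and measurements, Chen and Yu learn any Lindbladian of strength $\Lambda$ to accuracy $\epsilon$ in the nearly optimal evolution time $\widetilde{\mathcal O}(\Lambda/\epsilon^2)$ [5].

SPAM error complicates this task. Sinha [6] showed that the Pauli error rates of a sparse Lindbladian remain learnable under constant SPAM error, while the non-unital part $\mathcal L[I]$ can be hidden by a gauge transformation. Flammia, Sinha and Tong [7] and Xu, Liu and Chen [8] then characterized learnability under single-qubit control. These protocols divide out a SPAM factor shared by circuits of different lengths. On real devices, however, errors can depend on their context [9]. Hamiltonian learning by robust phase estimation tolerates this, because it only needs each outcome probability to be correct up to a constant [1, 10]. This leads to our first question: which Lindbladians can be learned when the SPAM error may change from one circuit to the next?

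Under such errors, repetition cannot resolve a small signal. The signal must grow to constant size within one experiment, and meanwhile the noise fills the available qubits with entropy. This leads to a second question: how does the attainable accuracy depend on the number of ancillas?

We answer both. The answer to the first reverses the roles found in [6]. The rates of a Pauli Lindbladian cannot be learned exactly with any finite number of ancillas, whereas a nonzero $\mathcal L[I]$ makes every coefficient learnable with one. For the second, we find the exact scaling for every Hamiltonian term and every dissipator support. When resets are free and time is the resource, Hamiltonian terms fall into just two classes, with standard and Heisenberg scaling [4, 11, 12]. When fresh qubits are the resource, the Heisenberg class splits into infinitely many.

The closest earlier work on bounded memory is by Zhou [13]. She proves precision floors for ancilla-free estimation of qubit channels, rules out Heisenberg scaling for noisy qubit channels with bounded ancillas and unital controls, and asks how precision varies with the ancilla size. Several of our tools also have precedents. The use of non-unital noise as a refrigerator is due to Ben-Or, Gottesman and Hassidim [14]. Accumulating a bias through small rotations of one qubit goes back to Aaronson and Drucker [15], and a related counting method appears in [16]. Our lower bounds start from an argument in the spirit of continuous-time metrology bounds [17] and of bounds on response by entropy production [18]. Higher-order error correction for sensing is studied in [19].

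Chapter 2 defines the model. Chapter 3 treats the full Lindbladian, Chapter 4 treats Hamiltonian coefficients, and Chapter 5 discusses limitations. The longer proofs are in the appendices.

## 1.1 Notation and Conventions

**Paulis and Bell states.** Hermitian $n$-qubit Paulis $P_a$ are labeled by $a=(a^x,a^z)\in\mathbb F_2^{2n}$, with $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$. The Bell basis is $|\Phi_a\rangle=(P_a\otimes I)|\Phi_0\rangle$, where $|\Phi_0\rangle$ consists of $n$ Bell pairs.

**Norms.** We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_\diamond$ for the trace, Frobenius, operator and diamond norms. The notation $A\lesssim B$ means $A=\mathcal O(B)$, and tildes hide logarithmic factors.

**Chi matrices.** For $\mathcal E[\rho]=\sum_{a,b}\chi_{ab}P_a\rho P_b$, the matrix $\chi$ is the Choi matrix in the Bell basis, so $|\chi_{ab}|\le\|\mathcal E\|_\diamond$. We call $\mathcal E$ *$M$-sparse* if $\chi$ has at most $M$ nonzero rows.

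**Lindbladians.** We write
$$\mathcal L[\rho]=-i[H,\rho]+\sum_J\Big(J\rho J^\dagger-\tfrac12\{J^\dagger J,\rho\}\Big)=\mathcal L_H[\rho]+\mathcal L_D[\rho],$$
with traceless jump operators $J$ and $H=\sum_{c\ne0}h_cP_c$. Its Chi matrix is $\chi_{ab}$, and that of $e^{t\mathcal L}$ is $\chi_{ab}(t)$. The block $(\chi_{ab})_{a,b\neq0}$ is positive semidefinite with trace $-\chi_{00}$, and $h_c=-\mathrm{Im}\,\chi_{c0}$. We call $\mathcal L$ *unital* if $\mathcal L[I]=0$.

# Chapter 2. Experiments with Context-Dependent SPAM Error

## 2.1 The Model

A *circuit* acts on the $n$ system qubits and $m$ noiseless ancillas. It alternates ideal unitaries on all $n+m$ qubits with evolutions $e^{t\mathcal L}\otimes\mathcal I$. An *experiment* prepares $|0\cdots0\rangle$, applies an error channel $\mathcal E_{\rm prep}$, runs a circuit, applies an error channel $\mathcal E_{\rm meas}$, and measures in the computational basis. The learner may choose circuits randomly and adaptively.

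A mid-circuit measurement or reset of a qubit can be simulated with one further ancilla. Our lower bounds therefore also hold when $m$ counts these operations.

**Definition 2.1 (Context-Dependent SPAM Error).** The two error channels may depend on $\mathcal L$, on the circuit actually run, and on all earlier experiments. They need only satisfy
$$\|\mathcal E_{\rm prep}-\mathcal I\|_\diamond+\|\mathcal E_{\rm meas}-\mathcal I\|_\diamond\le\varepsilon_{\rm SPAM}.$$

The bound is the one used in [2, 6]. We fix any $\varepsilon_{\rm SPAM}\in(0,1)$, put $g=1-\varepsilon_{\rm SPAM}$, and let implicit constants depend on it.

Two Lindbladians are *indistinguishable* if, for every circuit, their errors can be chosen to give the same outcome distribution. No learner can then tell them apart. A Lindbladian is *identifiable* if no other is indistinguishable from it.

The first lemma is the usual contamination argument of robust statistics [20].

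**Lemma 2.2 (Hiding).** If the ideal outputs of a circuit under $\mathcal L$ and $\mathcal L'$ satisfy $\|\rho-\rho'\|_1\le\varepsilon_{\rm SPAM}$, then measurement errors can make the outcome distributions equal.

*Proof.* Write $\rho-\rho'=A-B$ with $A,B\succeq0$, each of trace $s=\frac12\|\rho-\rho'\|_1$. The channels $\omega\mapsto(\omega+B\,\mathrm{Tr}\,\omega)/(1+s)$ and $\omega\mapsto(\omega+A\,\mathrm{Tr}\,\omega)/(1+s)$ are within $2s$ of $\mathcal I$. They send $\rho$ and $\rho'$, respectively, to the same state. ∎

**Lemma 2.3 (Voting).** Suppose that an ideal, possibly randomized, experiment returns a correct bit or an accurate estimate with probability at least $1-g/4$. Then the majority or median of $\mathcal O(\log(1/\delta))$ noisy experiments does so with probability $1-\delta$.

*Proof.* Given the past, each noisy experiment succeeds with probability at least $1-g/4-\varepsilon_{\rm SPAM}/2=1/2+g/4$. Apply Azuma's inequality. ∎

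We also use *fast twirling*. By the Lie–Trotter formula, deterministic pulse sequences approximate evolution under the average of $P\mathcal L[P\cdot P]P$ over any group of Paulis, with any known Hamiltonian added. This needs no ancillas. The entry $\chi_{ab}$ survives exactly when $P_{a\oplus b}$ commutes with the whole group.

## 2.2 Two Budgets

Fix a circuit and a Hermitian observable of norm at most one. Let $\rho$ be the ideal state at time $t$, and let $F$ be the observable evolved backward to time $t$, so that $\|F\|_\infty\le1$. We may assume that $\rho$ is invertible, by mixing a vanishing amount of the maximally mixed state into the input.

Put $\psi=\sqrt\rho$. Let $p_i$ be the eigenvalues of $\rho$, and take matrix entries in its eigenbasis. For an operator $J$, define
$$v_J=\|[F,J]\psi\|_2^2,\qquad \sigma_J=\sum_{i,j}|J_{ij}|^2\,p_j\ln\frac{p_j}{p_i}.$$

**Lemma 2.4 (Budgets).** If $\mathcal L$ depends on a parameter $\theta$, the derivative of the final expectation value is $\int\mathrm{Tr}(F\,(\partial_\theta\mathcal L)[\rho])\,dt$. However long the circuit is,
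$$\int\sum_Jv_J\,dt\le1,\qquad\int\sum_J\sigma_J\,dt\le(n+m)\ln2.$$

*Proof.* The first claim is Duhamel's formula. Between gates,
$$\frac d{dt}\mathrm{Tr}(\rho F^2)=\mathrm{Tr}\big(\rho(\mathcal L^\dagger[F^2]-\{\mathcal L^\dagger[F],F\})\big)=\sum_Jv_J,$$
and the von Neumann entropy obeys $\frac d{dt}S(\rho)=-\mathrm{Tr}(\mathcal L[\rho]\ln\rho)=\sum_J\sigma_J$. Gates change neither quantity. The first lies in $[0,1]$ and the second in $[0,(n+m)\ln2]$. ∎

For a Pauli $P$, symmetrizing and using $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives
$$\sigma_P=\frac12\sum_{i,j}|P_{ij}|^2(p_j-p_i)\ln\frac{p_j}{p_i}\ \ge\ 2\|[P,\psi]\|_2^2.\tag{2.1}$$
Since $[F,P]$ is anti-Hermitian, we also have $\|\psi[F,P]\|_2^2=v_P$.

# Chapter 3. Learning the Full Lindbladian

**Problem 1.** Which Lindbladians are identifiable under context-dependent SPAM error, and can they be learned efficiently?

To quantify non-unitality, let $z_a(t)=2^{-n}\mathrm{Tr}(P_ae^{t\mathcal L}[I])$. We call a label $a$ *$\nu$-polarizing* if $|z_a'(0)|\ge\nu$. For example, amplitude damping of one qubit at rate $\nu$ makes $Z$ on that qubit $\nu$-polarizing.

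**Result 1 (Dichotomy).** For every finite $m\ge1$, a Lindbladian with nonzero dissipator is identifiable if and only if it is non-unital.

**Result 2 (Learning with One Ancilla).** An $M$-sparse Lindbladian with $\|\mathcal L\|_\diamond\le\Lambda$ and a $\nu$-polarizing label can be learned in polynomial time. Given that label, the optimal evolution time for one coefficient is
$$T=\widetilde\Theta\Big(\frac{\Lambda^3}{\nu^2\epsilon^2}\Big).$$

## 3.1 Unital Lindbladians

Under unital noise, every contribution to the signal uses up part of the entropy budget. For Pauli noise this gives an explicit bound.

**Proposition 3.1.** Let $\mathcal L,\mathcal L'$ have the same Hamiltonian and dissipators of the form $\sum_a\gamma_a(P_a\rho P_a-\rho)$, with corresponding rates within a factor $e^\theta$ of each other. The ideal outputs of every circuit satisfy
$$\|\rho-\rho'\|_1\le\theta\sqrt{(n+m)(\ln2)/2}.$$

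*Proof.* Since $[P,\rho]=[P,\psi]\psi+\psi[P,\psi]$, (2.1) gives
$$|\mathrm{Tr}(F(P\rho P-\rho))|=\tfrac12|\mathrm{Tr}([F,P][P,\rho])|\le\sqrt{\sigma_Pv_P/2}.\tag{3.1}$$
Interpolate the logarithms of the rates linearly. Then apply Cauchy–Schwarz and Lemma 2.4 with jump operators $\sqrt{\gamma_a}P_a$. ∎

By Lemma 2.2, Pauli rates have a relative error floor of order $\varepsilon_{\rm SPAM}/\sqrt{n+m}$. Appendix A.1 proves a floor for all unital noise.

**Proposition 3.2.** For every unital $\mathcal L$ there is a $C>0$, independent of $m$, such that $\mathcal L$ and $\mathcal L+\theta\mathcal L_D$ are indistinguishable for $0\le\theta\le C\varepsilon_{\rm SPAM}/(n+m)$.

## 3.2 Non-Unital Lindbladians

A random Pauli prepares the maximally mixed state without error, in the middle of a circuit and as often as we like. Non-unital evolution then polarizes this state, which turns it into a usable probe. One ancilla can accumulate the results of many such probes.

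A *trial* is a random circuit on the system that begins with a uniformly random Pauli, together with a possibly random signed Pauli observable. Its *mean* is the average expectation value of that observable at the end.

**Lemma 3.3 (Averaging in One Qubit).** With one ancilla, the mean $\mu$ of a trial can be estimated to accuracy $\eta$ with probability $1-\delta$, using $\widetilde{\mathcal O}(\eta^{-2}\log(1/\delta))$ trials in total.

*Proof.* Suppose we know that $|\mu-\mu_0|\le w$, starting from $\mu_0=0$ and $w=1$. Put $N=\lceil5/(gw^2)\rceil$ and $\phi=\pi/(2wN)$. Prepare the ancilla in $|+\rangle$ and run $N$ independent trials in one circuit. After a trial with observable $Q$, apply $e^{i\phi(Q-\mu_0)}$ controlled on the ancilla.

On average, the Pauli that opens each trial decouples the system from the ancilla. Each trial therefore multiplies the ancilla coherence by $\zeta=\mathbb E\,e^{i\phi(s-\mu_0)}$, where $s=\pm1$ has mean $\mu$. As $|\zeta-e^{i\phi(\mu-\mu_0)}|\le\phi^2/2$, the ancilla ends with
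$$\Big|\langle Y\rangle-\sin\frac{\pi(\mu-\mu_0)}{2w}\Big|\le\frac{N\phi^2}2\le\frac g4.$$

If $|\mu-\mu_0|\ge(1-g/8)w$, the sine has magnitude at least $1-g/4$. Measuring $Y$ then gives the sign of $\mu-\mu_0$ with probability at least $1-g/4$. By Lemma 2.3, we can always discard a piece of length $gw/8$ from one end of the interval. Repeat until $w\le\eta$. The costs form a geometric series. ∎

To find a polarizing label, we use the fact that SPAM error can create false outcomes but cannot erase a stochastic Pauli error. A short list of observed errors therefore contains the labels we need, and Lemma 3.3 can test them. The next three statements are proved in Appendix B. They assume that $\|\mathcal L\|_\diamond\le\Lambda$ and that a $\nu$-polarizing label exists.

**Lemma 3.4 (Finding a Probe).** If $\mathcal L$ is $M$-sparse, we can find $a_*\ne0$ and $t_*\le1/\Lambda$ with $|z_{a_*}(t_*)|=\widetilde\Omega(\nu/\Lambda)$ in evolution time $\Lambda^{-1}\mathrm{poly}(M,\Lambda/\nu)$, with probability $0.995$. If a $\nu$-polarizing label is given, sparsity is not needed and the time is $\widetilde{\mathcal O}(\Lambda/\nu^2)$.

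**Lemma 3.5 (Transfer Matrix Averages).** Given such a probe, let $t\le1/\Lambda$, and let $(\omega,Q,P)$ be an efficiently samplable triple of a phase in $\{\pm1,\pm i\}$ and two Paulis. Then $\mathbb E[\omega\,2^{-n}\mathrm{Tr}(Qe^{t\mathcal L}[P])]$ can be estimated to accuracy $\eta\le1$ in evolution time $\widetilde{\mathcal O}(\Lambda/(\nu^2\eta^2))$.

**Proposition 3.6 (Coefficients and Support).** Given such a probe and $\epsilon\le\Lambda$:

1. Any specified $\chi_{ab}$ can be estimated to accuracy $\epsilon$ in evolution time $\widetilde{\mathcal O}(\Lambda^3/(\nu^2\epsilon^2))$.
2. A set $\hat{\mathcal S}$ of $\widetilde{\mathcal O}(\Lambda^2/\epsilon^2)$ labels, containing $a$ and $b$ whenever $|\chi_{ab}|>\epsilon$, can be found in evolution time $\widetilde{\mathcal O}(n\Lambda^7/(\nu^2\epsilon^6))$.

## 3.3 Full Learning Algorithm

> **Algorithm 1: Non-Unital Lindbladian Learning**
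>
> **Require:** access to $e^{t\mathcal L}$, one ancilla, parameters $M,\Lambda,\nu,\epsilon$.
> 1. Find a probe $(a_*,t_*)$ by Lemma 3.4.
> 2. Find $\hat{\mathcal S}$ by Proposition 3.6(2).
> 3. Estimate $\chi_{ab}$ for all $a,b\in\hat{\mathcal S}$ by Proposition 3.6(1), and set the other entries to zero.
>
> **Ensure:** estimates $\hat\chi_{ab}$.

**Theorem 3.7.** Let $\mathcal L$ be $M$-sparse, with $\|\mathcal L\|_\diamond\le\Lambda$ and a $\nu$-polarizing label, and let $\epsilon\le\Lambda$. Under context-dependent SPAM error, Algorithm 1 achieves $\max_{a,b}|\hat\chi_{ab}-\chi_{ab}|\le\epsilon$ with probability $0.99$ in evolution time
$$T=\widetilde{\mathcal O}\Big(\frac{n\Lambda^7}{\nu^2\epsilon^6}\Big)+\Lambda^{-1}\mathrm{poly}(M,\Lambda/\nu).$$
Its gate count and classical running time are polynomial in $n$, $M$, $\Lambda/\nu$ and $\Lambda/\epsilon$.

*Proof.* Add the costs of the three steps and take a union bound. Each trial uses $\mathcal O(1)$ Clifford unitaries and one controlled Pauli rotation. ∎

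The algorithm also learns the components that are gauge dependent in [6]. There is no conflict, since that gauge concerns experiments without ancillas, and an ancilla can separate preparation errors from measurement errors [21].

*Proof of Result 1.* Proposition 3.2 handles unital $\mathcal L$. Let $\mathcal L$ be non-unital and $\mathcal L'\ne\mathcal L$. If $\mathcal L'$ is non-unital, apply Theorem 3.7 with parameters valid for both and a small $\epsilon$. Otherwise some $z_a(t)$ is nonzero for $\mathcal L$ and zero for $\mathcal L'$, and Lemma 3.3 separates them. ∎

Appendix A.2 shows that the ancilla and the cost per coefficient are both necessary, which completes Result 2.

**Proposition 3.8 (Optimality).** With $n=1$ and $m=0$, amplitude damping is not identifiable. For any $m$, let $\nu\le\Lambda/4$ and $\epsilon\le\varepsilon_{\rm SPAM}\Lambda/(24\sqrt{m+1})$. Then estimating one coefficient requires, in the worst case, a circuit of duration $\Omega(\Lambda^3/(\nu^2\epsilon^2))$, even for one qubit with a known polarizing label.

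# Chapter 4. Learning Hamiltonian Coefficients

We now drop the promise of non-unitality. Fix $n$, a nonempty set $\mathcal S$ of nonzero labels, and a label $c\ne0$. Consider all Lindbladians with $\|\mathcal L\|_\diamond\le1$ whose jump operators lie in $\mathrm{span}\{P_a:a\in\mathcal S\}$. The Hamiltonian may have any support.

Let $\epsilon^*(m)$ be the infimum of the accuracies to which a learner with $m$ ancillas can estimate $h_c$, with probability $2/3$, for every such Lindbladian and every context-dependent SPAM error. Time, gates and experiments are unlimited. Constants in this chapter may depend on $n$ and $\mathcal S$, but not on $m$.

**Problem 2.** How does $\epsilon^*(m)$ scale as $m\to\infty$?

Join two labels by an edge if their sum lies in $\mathcal S$, and let $k$ be the distance from $0$ to $c$. Thus $k$ is the least number of noise Paulis whose product is proportional to $P_c$. An example is $P_c=Z_1\cdots Z_k$ under single-qubit dephasing. Write $\ell_j$ for the $j$-fold iterated natural logarithm, and put
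$$r=\lfloor(k-1)/2\rfloor,\qquad r'=\lceil(k-1)/2\rceil.$$

**Result 3 (Hierarchy).** Up to constant factors, the optimal accuracy is as follows.

| $k$ | $1,2$ | $3$ | $4$ | $5$ | any finite $k\ge3$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\epsilon^*(m)$ | $\dfrac1{\sqrt m}$ | $\dfrac{\ln m}m$ | $\dfrac{\sqrt{\ln m\,\ln\ln m}}m$ | $\dfrac{\ln\ln m}m$ | $\dfrac{\sqrt{\ell_r(m)\ell_{r'}(m)}}m$ | $0$ |

## 4.1 Lower Bound

The hard instances are
$$\mathcal L_h[\rho]=-ih[P_c,\rho]+\frac1{4|\mathcal S|}\sum_{a\in\mathcal S}(P_a\rho P_a-\rho),\qquad|h|\le\tfrac14.$$
Put $v=\sum_{a\in\mathcal S}v_{P_a}$ and $\sigma=\sum_{a\in\mathcal S}\sigma_{P_a}$. By Lemma 2.4, $\int v\,dt\lesssim1$ and $\int\sigma\,dt\lesssim m$, and the signal accumulates at rate at most $|\mathrm{Tr}(\rho[F,P_c])|$.

A jump into a state that is $K$ times less populated produces entropy $\ln K$. Two successive jumps can reach such a state more cheaply. If the first lowers the population by a factor $\ln K$, it costs only $\ln\ln K$, and it makes the second jump rare. The next lemma is an operator form of this observation.

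**Lemma 4.1 (Splitting).** Let $B$ be a product of $j$ Paulis with labels in $\mathcal S$, where $1\le j\le k<\infty$. For all sufficiently large $K$,
$$B\psi=\psi C+R,\qquad\|C\|_\infty\le K^j,\qquad\|R\|_2^2\lesssim\frac{\sigma}{\ell_j(K)}.$$

Expanding $[F,P_c]$ by the Leibniz rule leaves $k-1$ noise Paulis around each commutator. Applying Lemma 4.1 on both sides leads to the following bound. Both proofs are in Appendix C.

**Proposition 4.2 (Signal Rate).** If $k\le2$, then $|\mathrm{Tr}(\rho[F,P_c])|\lesssim\sqrt{\sigma v}$. If $3\le k<\infty$, then for all sufficiently large $K$,
$$|\mathrm{Tr}(\rho[F,P_c])|\lesssim K^k\sqrt{\sigma v}+\frac{\sigma}{\sqrt{\ell_r(K)\ell_{r'}(K)}}.$$

## 4.2 A Matching Protocol

Let $k\ge3$. We twirl over the Paulis that commute with $P_c$ and subtract a current estimate $h_0$. No two labels in $\mathcal S$ sum to $c$, so the effective generator is
$$\rho\mapsto-ix[P_c,\rho]+\sum_{a\in\mathcal S}\chi_{aa}(P_a\rho P_a-\rho),\qquad x=h_c-h_0,\qquad\sum_{a\in\mathcal S}\chi_{aa}\le1.\tag{4.1}$$
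On the system and $n$ ancillas, the noise makes the Bell label perform a random walk. We monitor this walk and pay only for the information recorded.

**Lemma 4.3 (Records).** An adaptive sequence of projective measurements at fixed times, with unitary feedback and at most $2^B$ possible complete records, can be implemented by a circuit with $B$ further ancillas.

*Proof.* At each step there are at most $2^B$ partial records. Assign them distinct basis states. The map $|y\rangle|\varphi\rangle\mapsto\sum_o|yo\rangle\,\Pi_{o|y}|\varphi\rangle$, where $\Pi_{o|y}$ are the next projectors, is an isometry on a subspace and extends to a unitary. Feedback is controlled on the record. ∎

Suppose that $k<\infty$ and that we know $|x|\le w$. Let $\mathcal B_0$ be the ball of radius $r'$ around $0$, and $\mathcal B_c$ the ball of radius $r$ around $c$. They are disjoint because $r+r'=k-1$. The *slack* of a label in a ball is the radius minus its distance from the center. Set
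$$\tau=\tfrac18,\qquad K_0=\lceil w^{-2}\rceil,\qquad K_{j+1}=\lceil\log_2K_j\rceil,\qquad\alpha=\tfrac12\sqrt{K_{r'}/K_r}.$$

Labels of slack $j$ will be checked $K_j$ times per cycle. Recording when such a check clicks takes $K_{j+1}$ bits. The checks one layer further in make this click rare enough to pay for itself, so only the innermost layer matters. For even $k$, the smaller ball is the more expensive one, and we enter it with the small amplitude $\sin\alpha$.

> **Algorithm 2: One Monitored Cycle**
>
> **Require:** a flag qubit, and a $2n$-qubit register in $|\Phi_0\rangle$.
> 1. Rotate the register to $|\varphi_\pm\rangle=\cos\alpha|\Phi_0\rangle\pm\sin\alpha|\Phi_c\rangle$, with $+$ if the flag is $0$ and $-$ if it is $1$.
> 2. Evolve under (4.1) for time $\tau$. For each label $y\notin\{0,c\}$ of slack $j$, measure the projector onto $|\Phi_y\rangle$ at the positive multiples of $\tau/K_j$. Stop checking after the first click.
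> 3. At time $\tau$, measure the register in the Bell basis and return it to $|\Phi_0\rangle$ with a Pauli.
> 4. The *result* is the label that clicked, or the outcome of step 3 if none did. Apply $Z$ to the flag if the result lies in $\mathcal B_c$.

**Proposition 4.4 (One Cycle).** Let $w$ be sufficiently small and $|x|\le w$.

1. A cycle preserves the flag populations and multiplies the flag coherence by $\zeta=e^{-i\kappa x\sin2\alpha}+\mathcal O(w^2)$, for some $\kappa\in[\frac18,\frac14]$.
2. Its measurement outcomes have a prefix-free encoding of maximum length $\mathcal O(\log(1/w))$ and expected length $\mathcal O(K_{r'})$.

The remaining cases use simpler protocols. The one for $k=\infty$ is a variant of the unitary protocol in [13]. Both propositions are proved in Appendix D.

**Proposition 4.5.** For every $k$, we have $\epsilon^*(m)=\mathcal O(m^{-1/2})$, with any fixed success probability below one. If $k=\infty$, then $\epsilon^*(m)=0$ for all sufficiently large $m$.

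## 4.3 The Full Hierarchy

**Theorem 4.6.** For all sufficiently large $m$,
$$\epsilon^*(m)=\begin{cases}\Theta(m^{-1/2})&k\le2,\\[2pt] \Theta\big(\sqrt{\ell_r(m)\,\ell_{r'}(m)}\,/\,m\big)&3\le k<\infty,\\[2pt] 0&k=\infty.\end{cases}$$

*Proof.* For the lower bounds, integrate Proposition 4.2 with $K=m^{1/(4k)}$. Cauchy–Schwarz gives $\int\sqrt{\sigma v}\,dt\lesssim\sqrt m$, and $\ell_j(K)=\Theta(\ell_j(m))$. Hence the output of every circuit is Lipschitz in $h$ in trace norm. The constant is $\mathcal O(\sqrt m)$ for $k\le2$, and otherwise it is
$$\mathcal O\Big(m^{3/4}+\frac m{\sqrt{\ell_r(m)\ell_{r'}(m)}}\Big).$$
Lemma 2.2 gives the stated lower bounds.

By Proposition 4.5, it remains to prove the upper bound for $3\le k<\infty$, and we may start with $w$ equal to a small constant. Prepare the flag in $|+\rangle$ and run $N=\lceil1/(w\sin2\alpha)\rceil$ cycles. Since $Nw^2\to0$ as $w\to0$, Proposition 4.4 gives
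$$\langle Y\rangle=\sin(N\kappa x\sin2\alpha)+o(1).$$
The argument of the sine has magnitude at most $\frac12$, and at least $\frac1{16}$ if $|x|\ge w/2$. In that case a constant number of repetitions within one circuit finds the sign of $x$ with probability $1-g/16$.

The expected length of the whole record is $\mathcal O(NK_{r'})$. Stop measuring once the completed cycles exceed $16/g$ times this bound. By Markov's inequality, this happens with probability at most $g/16$. By Lemma 4.3, the truncated protocol needs
$$\mathcal O\big(NK_{r'}+\log(1/w)\big)=\mathcal O\Big(\frac{\sqrt{K_rK_{r'}}}w\Big)=\mathcal O\Big(\frac{\sqrt{\ell_r(1/w)\,\ell_{r'}(1/w)}}w\Big)$$
ancillas.

Take the twirling error below $g/8$. Lemma 2.3 then lets us exclude either $x\ge w/2$ or $x\le-w/2$, with arbitrarily small failure probability. We update $h_0$ and replace $w$ by $3w/4$. With $m$ ancillas, this can continue until $w=\mathcal O(\sqrt{\ell_r(m)\ell_{r'}(m)}/m)$. ∎

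# Chapter 5. Conclusions and Outlook

When SPAM error may depend on the circuit, Lindbladian learning is limited by the entropy that one experiment can absorb. Non-unital noise removes entropy, and then one ancilla suffices for arbitrary accuracy. Otherwise the worst-case accuracy for a Hamiltonian term is set by its distance from the identity in the graph generated by the noise.

Theorem 4.6 also has a meaning without SPAM error. Its proof shows that, for $3\le k<\infty$, reliably detecting a shift $\epsilon$ in $h_c$ in a single run takes $\Theta(\epsilon^{-1}\sqrt{\ell_r(1/\epsilon)\ell_{r'}(1/\epsilon)})$ fresh qubits. This is the entropy cost of error-corrected sensing. It grows faster than $1/\epsilon$ at every finite distance.

The results have limitations. We assume ideal fast control and noiseless ancillas, which strengthens the lower bounds but makes the protocols demanding. Theorem 4.6 holds at fixed $n$, and we do not bound its gate count. We have not optimized the $\epsilon^{-6}$ cost of support learning. Finally, Theorem 4.6 is a worst case over a given Pauli support, and the exact floor for an individual unital dissipator with non-Pauli jumps remains open.

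# Appendix A. Lower Bounds for the Full Lindbladian

## A.1 Proof of Proposition 3.2

Consider $\mathcal L+\theta\mathcal L_D$ for $\theta\in[0,1]$. Sums run over the jump operators of $\mathcal L$, and constants depend only on $\mathcal L$. Unitality means that $\sum_J[J,J^\dagger]=0$. Put $v=\sum_Jv_J$ and $u=\sum_J\|[J,\psi]\|_2^2$.

Unitality gives $\sum_{J,i,j}|J_{ij}|^2(p_j-p_i)=0$. Since $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain $u\le\sum_J\sigma_J$. Lemma 2.4 then yields $\int v\,dt\le1$ and $\int u\,dt\le n+m$.

Let $\mathcal N$ be the algebra of operators that commute with every $J$. Expanding and using unitality shows that $\sum_J\|[A,J]\|_2^2=\sum_J\|[A,J^\dagger]\|_2^2$, so $\mathcal N$ is closed under adjoints. The orthogonal projection $\mathsf E$ onto $\mathcal N$ is therefore a conditional expectation. It preserves Hermiticity, contracts $\|\cdot\|_\infty$, and satisfies $\mathsf E(AB)=\mathsf E(A)B$ for $B\in\mathcal N$. Moreover,
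$$\|A-\mathsf EA\|_2^2\lesssim\sum_J\|[A,J]\|_2^2.\tag{A.1}$$
The constant is an inverse spectral gap of a superoperator on the system, so it does not depend on $m$.

Put $F_0=F-\mathsf EF$ and $\bar\psi=\mathsf E\psi$. By (A.1), $\|\psi-\bar\psi\|_2\lesssim\sqrt u$. Applying (A.1) to $F\bar\psi$ gives
$$\|F_0\bar\psi\|_2^2\lesssim\sum_J\|[F,J]\bar\psi\|_2^2\lesssim v+u.$$
Hence $\|F_0\psi\|_2\lesssim\sqrt v+\sqrt u$. Next,
$$\mathrm{Tr}(F\mathcal L_D[\rho])=\mathrm{Re}\sum_J\mathrm{Tr}(\psi J^\dagger[F,J]\psi)=\mathrm{Re}\sum_J\mathrm{Tr}(J^\dagger\psi[F_0,J]\psi)+\mathcal O(\sqrt{uv}).$$

Substitute $\psi[F_0,J]\psi=[\psi F_0\psi,J]-[\psi,J]F_0\psi-\psi F_0[\psi,J]$. The first term sums to zero by unitality. The other two contribute $\mathcal O(\sqrt u\,\|F_0\psi\|_2)$. Thus $|\mathrm{Tr}(F\mathcal L_D[\rho])|\lesssim\sqrt{uv}+u$, whose integral is $\mathcal O(n+m)$. Lemmas 2.4 and 2.2 finish the proof. ∎

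## A.2 Proof of Proposition 3.8

Under amplitude damping, the Bloch vector obeys $\dot{\mathbf r}=\gamma(\mathbf e_z-A\mathbf r)$ with $A=\mathrm{diag}(\frac12,\frac12,1)$. The vector $\mathbf u=\gamma\,\partial_\gamma\mathbf r$ then satisfies $\frac d{dt}|\mathbf u|\le\gamma(2-|\mathbf u|/2)$, and gates preserve its length. So $|\mathbf u|\le4$ for every circuit, and nearby rates are indistinguishable.

For the second claim, let $\omega=\frac12(I+\frac{4\nu}\Lambda Z)$ and
$$\mathcal L_\gamma[\rho]=\tfrac\Lambda4(\omega\,\mathrm{Tr}\rho-\rho)+\gamma(Z\rho Z-\rho),\qquad\tfrac\Lambda8\le\gamma\le\tfrac\Lambda8+3\epsilon.$$
Then $\|\mathcal L_\gamma\|_\diamond\le\Lambda$ and $Z$ is $\nu$-polarizing. The two endpoints differ by $3\epsilon$ in $\chi_{ZZ}$, and by at most $24\epsilon/\Lambda$ in $\ln\gamma$.

Let $\rho_A$ be the state of the ancillas and $D$ the relative entropy. By subadditivity, the first term of $\mathcal L_\gamma$ changes the entropy at the rate
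$$\tfrac\Lambda4\big[D(\omega\otimes\rho_A\|\rho)+S(\omega)+S(\rho_A)-S(\rho)\big]\ge-\tfrac\Lambda4(\ln2-S(\omega))\ge-\frac{4\nu^2}\Lambda.$$
For a circuit of duration $t$, we therefore have $\int\gamma\sigma_Z\le(m+1)\ln2+4\nu^2t/\Lambda$, while still $\int\gamma v_Z\le1$. By (3.1), the outputs at the two endpoints satisfy
$$\|\rho-\rho'\|_1^2\le\frac{288\epsilon^2}{\Lambda^2}\Big((m+1)\ln2+\frac{4\nu^2t}\Lambda\Big).$$
This is at most $\varepsilon_{\rm SPAM}^2$ when $t\le\varepsilon_{\rm SPAM}^2\Lambda^3/(2304\,\nu^2\epsilon^2)$. By Lemma 2.2, such circuits reveal nothing about which endpoint is present. ∎

# Appendix B. Analysis of the Non-Unital Algorithm

We differentiate by Chebyshev interpolation, as in [5]. Let $t_0,\dots,t_q$ be the Chebyshev–Lobatto nodes of $[0,1/\Lambda]$. There are weights with $\sum_j|\lambda_j|=\Lambda':=2q^2\Lambda$ such that
$$\Big|f'(0)-\sum_j\lambda_jf(t_j)\Big|\le\frac\Lambda{(q+1)!}\tag{B.1}$$
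for every real $f$ with $|f^{(q+1)}|\le\Lambda^{q+1}$. Indeed, (B.1) is the Lagrange remainder at the node $0$. The weights alternate in sign, so their absolute sum is the magnitude of the endpoint derivative of the rescaled Chebyshev polynomial.

The bound applies to $z_a(t)$ and to the real and imaginary parts of $\chi_{ab}(t)$. Below, union bounds over calls to Lemma 3.3 cost only logarithmic factors.

## B.1 Proof of Lemma 3.4

Let $c$ be $\nu$-polarizing. Since $\mathcal L[I]=\sum_{a,b\ne0}\chi_{ab}[P_a,P_b]$, some nonzero $a,b$ with $a\oplus b=c$ have $|\chi_{ab}|\ge\nu/(2M)$. Positivity gives $\chi_{aa},\chi_{bb}\ge\nu^2/(4M^2\Lambda)$.

Twirl over the group generated by $\lceil\log_2(1000M^2)\rceil$ random Paulis. With probability $0.999$, this removes every off-diagonal entry of $\chi$. Evolution for time $1/\Lambda$ is then a Pauli channel that applies $P_a$ with probability at least $p=\nu^2/(4eM^2\Lambda^2)$, and likewise for $P_b$. We implement it to diamond error $p/4$ with polynomially many pulses.

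Run this channel on $|0\cdots0\rangle$. In the branch where $P_a$ occurs, the noisy outcome equals $a^x$ with probability at least $1-\varepsilon_{\rm SPAM}/2\ge\frac12$. Each experiment therefore shows $a^x$ with probability at least $p/4$, whatever the SPAM channels are. Conjugating by Hadamards does the same for $a^z$.

After $\mathcal O(1/p)$ experiments, the two lists of outcomes contain $a^x,b^x$ and $a^z,b^z$ with probability $0.999$. Pairwise sums give $\mathcal O(p^{-4})$ nonzero candidates that include $c$. If $c$ is given, it is the only candidate.

Choose $q$ so that the error in (B.1) is at most $\nu/2$. Some node then has $|z_c(t_j)|\ge\nu/(2\Lambda')$. Each $z_a(t_j)$ is the mean of a trial. Estimate it to accuracy $\nu/(8\Lambda')$ for every candidate and node, and keep the pair whose estimate has the largest magnitude. Its true magnitude is at least $\nu/(4\Lambda')$. ∎

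## B.2 Proof of Lemma 3.5

Let $z=z_{a_*}(t_*)$. Apply a random Pauli, evolve for time $t_*$, and apply a random Pauli that commutes with $P_{a_*}$. The average state is $2^{-n}(I+zP_{a_*})$.

For $P\ne I$, draw a fair sign $s$, apply a Clifford taking $P_{a_*}$ to $sP$, and evolve for time $t$. The observable $sQ$ has mean $z\,2^{-n}\mathrm{Tr}(Qe^{t\mathcal L}[P])$. For $P=I$, evolve the maximally mixed state directly and use $Q$, which gives the same quantity without the factor $z$.

Treat these two cases, and the real and imaginary parts of $\omega$, separately. Each then has weights in $\{0,\pm1\}$. We absorb them into the sign of the observable, with a fair random sign standing for $0$. By Lemma 3.3, we can estimate these four means and $z$ to a small multiple of $|z|\eta$ using $\widetilde{\mathcal O}(\Lambda^2/(\nu^2\eta^2))$ trials. Dividing by $z$ where needed gives accuracy $\eta$. Each trial lasts at most $2/\Lambda$. ∎

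## B.3 Proof of Proposition 3.6

Choose $q$ so that the error in (B.1) is at most $\epsilon/4$. For a uniformly random Pauli $P$, the identity $\mathbb E[PAP]=2^{-n}\mathrm{Tr}(A)I$ gives
$$\chi_{ab}(t)=\mathbb E\big[2^{-n}\mathrm{Tr}(P_bPP_a\,e^{t\mathcal L}[P])\big].$$
Estimate this at each node to accuracy $\epsilon/(2\Lambda')$ by Lemma 3.5, and apply (B.1). This proves part 1.

If $|\chi_{ab}|>\epsilon$, some node has $|\chi_{ab}(t_j)|\ge\epsilon/(2\Lambda')$. The matrix $\chi(t_j)$ is a density matrix, so both $\chi_{aa}(t_j)$ and $\chi_{bb}(t_j)$ are at least $\beta=\epsilon^2/(2\Lambda')^2$. This observation is from [5].

We find these heavy labels by prefix search [22]. The labels with a given prefix form a coset $a+U$, and
$$\sum_{y\in a+U}\chi_{yy}(t)=\mathbb E_{b\in U^\perp}\big[(-1)^{\langle a,b\rangle}2^{-n}\mathrm{Tr}(P_be^{t\mathcal L}[P_b])\big],$$
where $U^\perp$ is the symplectic complement. Extend prefixes one bit at a time, estimate their masses to accuracy $\beta/4$, and keep those with estimates at least $3\beta/4$.

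Every heavy label survives, and at most $2/\beta$ prefixes survive at each length. Over all nodes, this takes $\mathcal O(qn/\beta)$ calls to Lemma 3.5, each costing $\widetilde{\mathcal O}(\Lambda/(\nu^2\beta^2))$. This proves part 2. ∎

# Appendix C. Lower Bound for Hamiltonian Coefficients

## C.1 Proof of Lemma 4.1

First let $B=P$ be a single Pauli and $K>1$. Define
$$C=(K+K^{-1})\int_0^\infty\psi e^{-s\rho}\;P\;\frac\psi Ke^{-s\rho/K^2}\,ds.$$
The square of each factor beside $P$ integrates to $I/2$. By Cauchy–Schwarz, $\|C\|_\infty\le(K+K^{-1})/2\le K$. Evaluating the integral shows that $R=P\psi-\psi C$ has entries
$$R_{ij}=P_{ij}\sqrt{p_j}\,\frac{p_j-p_i}{K^2p_i+p_j}.$$
With $u=p_j/p_i$, this gives
$$|R_{ij}|^2=|P_{ij}|^2(p_j-p_i)\ln\frac{p_j}{p_i}\cdot\frac{u(u-1)}{(K^2+u)^2\ln u}.$$

The last factor is at most $1/\ln K$. For $u\ge K$ this is immediate. For $u\le K$, use that $(u-1)/\ln u$ is increasing and $u/(K^2+u)^2\le K^{-3}$. By (2.1), $\|R\|_2^2\le2\sigma/\ln K$.

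For $j>1$, write $B=B'P$. By induction, $B'\psi=\psi C'+R'$ with parameter $K$. Split $P\psi=\psi C_1+R_1$ with the smaller parameter $K'=\ell_{j-1}(K)^{1/4}$. Then
$$B\psi=\psi\,C'C_1+(R'C_1+B'R_1),\qquad\|C'C_1\|_\infty\le K^j.$$
Finally,
$$\|R'C_1\|_2^2\lesssim\frac{\sigma}{\sqrt{\ell_{j-1}(K)}}\le\frac\sigma{\ell_j(K)},\qquad\|B'R_1\|_2^2\le\frac{8\sigma}{\ell_j(K)}.\qquad∎$$

## C.2 Proof of Proposition 4.2

Let $\Delta$ denote the claimed upper bound.

**Step 1: moving Paulis past $\psi$.** Let $W=[F,P]$ for a noise Pauli $P$. Then $\|W\|_\infty\le2$ and $\|W\psi\|_2=\|\psi W\|_2\le\sqrt v$. Let $A$ and $B$ be products of $j$ and $j'$ noise Paulis, with $j+j'=k-1$. We claim that
$$\mathrm{Tr}(\psi AWB\psi)=\mathrm{Tr}(BA\,\psi W\psi)+\mathcal O(\Delta).\tag{C.1}$$

Put $U=[\psi,A]$ and $V=[B,\psi]$. By (2.1), both have Frobenius norm $\mathcal O(\sqrt\sigma)$. The difference of the two traces in (C.1) is
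$$\mathrm{Tr}(A\psi WV)+\mathrm{Tr}(UW\psi B)+\mathrm{Tr}(UWV).$$
The first two terms are $\mathcal O(\sqrt{\sigma v})$. The third vanishes if $j=0$ or $j'=0$, which always holds when $k\le2$.

Otherwise, apply Lemma 4.1 to $B$ and to $A^\dagger$. This gives $V=\psi(C-B)+R$ and $U=(C'-A)\psi+R'$, so
$$\mathrm{Tr}(UWV)=\mathrm{Tr}(UW\psi(C-B))+\mathrm{Tr}((C'-A)\psi WR)+\mathrm{Tr}(R'WR).$$
The first two terms are $\mathcal O(K^k\sqrt{\sigma v})$, and the last is $\mathcal O(\sigma/\sqrt{\ell_j(K)\ell_{j'}(K)})$. If $\{j,j'\}\ne\{r,r'\}$, then $\min(j,j')<r$, and for large $K$ we have $\ell_j\ell_{j'}\ge\ell_{r-1}\ge\ell_r^2\ge\ell_r\ell_{r'}$. This proves (C.1).

**Step 2: the remaining sum.** Write $P_c\propto G=P^{(1)}\cdots P^{(k)}$ as a product of noise Paulis. Put
$$W_i=[F,P^{(i)}],\qquad Q_i=P^{(i+1)}\cdots P^{(k)}P^{(1)}\cdots P^{(i-1)},\qquad\Sigma=\sum_i\mathrm{Tr}(Q_i\psi W_i\psi).$$
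The sum $\Sigma$ is unchanged by cyclic rotations of the word $G$. By the Leibniz rule and (C.1), every cyclic rotation $G'$, which equals $\pm G$, satisfies
$$\mathrm{Tr}(\rho[F,G'])=\Sigma+\mathcal O(\Delta).\tag{C.2}$$

Suppose some $P^{(i)}$ anticommutes with $G$. Moving it from the front of a rotation to the back flips the sign of the product. So (C.2) holds for both $G$ and $-G$, and subtracting the two equations proves the claim.

Otherwise each $P=P^{(i)}$ commutes with $G$, and hence with $Q_i\propto PG$. It always anticommutes with $W_i$. With $\psi'=P\psi P$, it follows that $\mathrm{Tr}(Q_i\psi'W_i\psi')=-\mathrm{Tr}(Q_i\psi W_i\psi)$. Therefore
$$2\,\mathrm{Tr}(Q_i\psi W_i\psi)=\mathrm{Tr}(Q_i(\psi-\psi')W_i\psi)+\mathrm{Tr}(Q_i\psi'W_i(\psi-\psi')).$$
Here $\|\psi-\psi'\|_2\le\sqrt\sigma$ and $\|\psi'W_i\|_2=\|\psi W_i\|_2\le\sqrt v$. Thus $\Sigma=\mathcal O(\sqrt{\sigma v})$, and (C.2) again proves the claim. ∎

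# Appendix D. Protocols for Hamiltonian Coefficients

## D.1 Proof of Proposition 4.4

**The walk at $x=0$.** The noise in (4.1) applies Paulis at the times of a Poisson process of rate at most one, independently of the state and of $x$. Let $E_j$ be the event that two jumps in a cycle occur within time $\tau/K_j$ of each other. Counting pairs gives $\Pr[E_j]\le1/K_j$.

At $x=0$, start the walk at the center of either ball. Each jump changes the distance from the center by at most one. Entering and leaving a noncentral label of slack $j$ without a click implies $E_j$. In particular, the walk leaves its ball before a click with probability at most $1/K_0\le w^2$.

**Part 1.** All operations are diagonal in the flag basis, so its populations are preserved. Let $\Omega$ be the observable on the register, just after step 1, that gives the expectation of the following sign: $-1$ if the result lies in $\mathcal B_c$, and $+1$ otherwise. The flag entry $\langle0|\cdot|1\rangle$ is multiplied by
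$$\zeta=\langle\varphi_-|\Omega|\varphi_+\rangle=\cos^2\!\alpha\,\Omega_{00}-\sin^2\!\alpha\,\Omega_{cc}+i\sin2\alpha\;\mathrm{Im}\,\Omega_{0c},$$
with entries taken in the Bell basis.

Condition on the times and labels of the jumps. The conditional observable $\Omega(x)$ has norm at most one and is diagonal at $x=0$. Since $x$ enters through rotations of total duration $\tau$, its first two derivatives have norms at most $2\tau$ and $4\tau^2$.

Outside $E_0$, we have $\Omega_{00}(0)=1$ and $\Omega_{cc}(0)=-1$. These are extreme values, so the first derivatives vanish, and both entries change by at most $2\tau^2x^2$. Averaging over the jumps gives $\mathrm{Re}\,\zeta=1-\mathcal O(w^2)$.

For every jump record, $|\Omega_{0c}(x)|\le2\tau|x|$. With probability at least $7/8$ there is no jump. The register then stays in the span of $|\Phi_0\rangle$ and $|\Phi_c\rangle$, no check clicks, and $\Omega_{0c}=-i\sin2\tau x$. For small $w$, the average is therefore $\mathrm{Im}\,\Omega_{0c}=-\kappa x$ with $\tau\le\kappa\le2\tau$. This proves part 1.

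**Part 2.** Record whether a check clicked, the label that clicked, and the final label, using $\mathcal O(1)$ bits. For a click at slack $j$, append its time using $K_{j+1}$ bits. This code is prefix-free, with length at most $K_1+\mathcal O(1)=\mathcal O(\log(1/w))$.

At $x=0$, the record is that of a walk started from $0$ with probability $\cos^2\alpha$ and from $c$ with probability $\sin^2\alpha$. Let $d$ be the radius of the starting ball. There are three contributions to the expected length of the time stamp.

- A click in that ball at slack $d-1$ contributes at most $K_d$.
- A click in that ball at slack $j\le d-2$ implies $E_{j+1}$, and so contributes at most $K_{j+1}\Pr[E_{j+1}]\le1$.
- A click in the other ball implies $E_0$, and so contributes at most $K_1/K_0\le1$.

The expected length is thus $\mathcal O(K_{r'}+\alpha^2K_r)=\mathcal O(K_{r'})$. A nonzero $x$ changes the distribution of the record by $\mathcal O(w)$ in total variation. This adds $\mathcal O(w\log(1/w))=\mathcal O(1)$ to the expected length. ∎

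## D.2 Proof of Proposition 4.5

One circuit can prepare and store $\lfloor m/2n\rfloor$ Choi states of $e^{\mathcal L/2}$. Pauli tomography on them estimates this channel to diamond error $\mathcal O(m^{-1/2})$ with probability $1-g/4$. We have $\|e^{\mathcal L/2}-\mathcal I\|_\diamond\le e^{1/2}-1<2/3$, and the logarithm series is Lipschitz on the ball of radius $3/4$ around $\mathcal I$. We therefore obtain $h_c$ to accuracy $\mathcal O(m^{-1/2})$, and Lemma 2.3 makes the estimate robust.

If $k=\infty$, then $c\notin\mathrm{span}\,\mathcal S$. Some Pauli $Q$ then anticommutes with $P_c$ and commutes with all noise Paulis. Suppose we know that $x\in[0,w]$, where initially $h_0=-1$ and $w=2$. Under (4.1), the expectations $y_1=\langle Q\rangle$ and $y_2=\langle iP_cQ\rangle$ obey
$$\dot y_1=2xy_2,\qquad\dot y_2=-2xy_1-\gamma y_2,\qquad0\le\gamma\le2.$$
Starting from $(1,0)$, and with $\tau=1/8$,
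$$1-y_1(\tau)=4x^2\int_0^\tau\!\!\int_0^te^{-\gamma(t-s)}y_1(s)\,ds\,dt\in[x^2\tau^2,\,2x^2\tau^2].$$
The upper bound uses $y_1\le1$. It implies $y_1\ge7/8$ on $[0,\tau]$, which gives the lower bound.

After each interval $\tau$, apply $Q$ with probability $\frac12$, which resets $y_2$ to zero. After $\lceil(w\tau)^{-2}\rceil$ intervals, $y_1\ge3/4$ if $x\le w/4$, while $y_1\le e^{-9/16}<0.6$ if $x\ge3w/4$. A constant number of repetitions in one circuit separates these cases with probability $1-g/8$, using $\mathcal O(1)$ ancillas. With the twirling error below $g/8$, Lemma 2.3 removes a quarter of the interval. Iterating gives arbitrary accuracy. ∎
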